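\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\rd}{\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}

\title{Continuous-Time Control from Discrete Decisions:\\ First-Order Accuracy without Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns to control a diffusion observes the state and changes its action only at multiples of a time step $h$. For problems with controlled and possibly degenerate volatility, the published bound on the resulting loss has order $h^{1/4}$. We prove that the loss is $O(h\log^2(1/h))$ whenever the coefficients are bounded, $C^{1,1}$ in the state and Lipschitz in time. The action space is arbitrary, no ellipticity or convexity is assumed, and the value function need not be differentiable. The logarithm disappears if every direction is excited by at least one action. For $C^{1,\gamma}$ coefficients the exponent is $(1+\gamma)/2$, and all these exponents are optimal. The proof turns the discrete Bellman inequality into a differential inequality by means of a positive kernel that follows the linearized dynamics and widens only along the noise. As consequences, we obtain a guarantee for entropy-regularized drift control that is uniform in the temperature, and a policy gradient bound against the continuous-time optimum.
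\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) models the environment by a controlled stochastic differential equation \cite{WZZ}. A learning agent meets this environment on a grid: it reads the state, selects an action, and holds that action for a time $h=\Delta t$. This is how the transition data of \cite{HQZZ,Mou,YZYZ,ZZZ} are generated, and how a digital controller executes a learned policy. Even with a perfect critic and optimizer, such an agent attains at most the value $V_h$ of the best held control, while its target is the continuous-time value $V$.

The gap $V-V_h$ is therefore a floor for every end-to-end guarantee for such an agent. Up to a quadrature error, it is also the error of the Markov decision process (MDP) on the observation grid. Hernandez, Qing, Zhou and Zhu \cite{HQZZ} cite this error as a reason for building policy gradient methods on the PhiBE surrogate instead, and note that it has order $h$ for the linear--quadratic regulator. For general nonlinear problems, the best published bound known to us is $Ch^{1/4}$ \cite{JPR}.

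The obstacle is regularity. The usual proof of first-order accuracy uses four bounded derivatives of a value function. When the noise degenerates, as in mechanical systems driven through their velocities, $V$ and $V_h$ can be merely Lipschitz even for $C^\infty$ coefficients. The question is whether first-order accuracy survives this loss of regularity.

\subsection*{Our contribution}

We show that it does, up to a logarithmic factor.

First, for coefficients of class $C^{1,\gamma}$ in the state, $0<\gamma\le1$, we prove
\[
0\le V-V_h\le Ch^{p}|\log h|^{1+p},\qquad p=\tfrac{1+\gamma}2 .
\]
The bound holds at every initial state, for finite horizons and for sufficiently discounted infinite horizons. Under a weak nondegeneracy condition, which still allows every action to have rank-one noise, it improves to $Ch^p$. A lower bound of order $h^p$ shows that the exponent is exact.

Second, we prove a verification theorem that passes from discrete to continuous time. It applies to semiconvex supersolutions of the discrete Bellman equation and estimates none of their higher derivatives.

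Third, we apply these results to the entropy-regularized MDP and to parametrized policy gradient updates.

\subsection*{Related work}

\paragraph{Piecewise constant controls.} For Lipschitz coefficients, Krylov \cite{K99} proved the order $1/6$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $1/4$. The latter is the bound used in recent work on degenerate problems \cite{BCSW}. Order one is obtained in \cite[Proposition 2.4]{JPR} under the hypothesis that two applications of each generator to $V_h$ give a bounded function. The same paper observes that $V_h$ is in general not smooth, even for nondegenerate noise. The first-order result of \cite{RSTZ} for mean field control also assumes regularity of the discrete value. Our smoothness hypotheses concern the coefficients only.

\paragraph{Discretization in exploratory RL.} Sampled execution of a fixed randomized policy is analyzed in \cite{JOZ}. For optimal policies, Pham, Zhang and Zhu \cite{PZZ} bound the error of the entropy-regularized MDP by $C\lambda^{-N}h|\log h|$, where $\lambda$ is the temperature and $N$ is the action dimension. They assume uncontrolled, uniformly elliptic noise. Optimizing $\lambda$ in their estimates gives the order $1/(N+1)$ against the unregularized optimum.

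\paragraph{Data-driven and PDE-based methods.} Optimal-PhiBE \cite{ZZZ} builds surrogates of first and higher order from transition moments, for policies that are then applied continuously in time. Algorithms based on it are studied in \cite{HQZZ,YZYZ}. Mou \cite{Mou} gives statistical guarantees for the grid MDP under ellipticity. We study the loss caused by acting on the grid, which is present even if the model is known.

\paragraph{Origin of the tools.} Regularizing a supersolution that is robust to perturbed coefficients is Krylov's idea \cite{K99}. We obtain the robustness by inf-convolution \cite{LL}. Bounding second derivatives along the noise by combining semiconvexity with the Bellman inequality also goes back to Krylov \cite[Chapter 4]{K80}. Our kernel uses a Fourier version of the cutoffs in \cite[Section 1.4]{Hor}. Counting updates by the doubling of a determinant is borrowed from linear bandits \cite{APS}.

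\section{Continuous-time control with discrete decisions}

Let $\A$ be a Polish action space, $T\in(0,\infty]$ a horizon and $\beta\ge0$ a discount rate. Let $B$ be a $q$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A control is a progressively measurable process $\alpha$ with values in $\A$. The state $X=X^{t,x,\alpha}$ in $\R^d$ and the return are
\begin{gather*}
\rd X_s=b(t+s,X_s,\alpha_s)\,\rd s+\sigma(t+s,X_s,\alpha_s)\,\rd B_s,\qquad X_0=x,\\
J^\alpha(t,x)=\E\Big[\int_0^{T-t}e^{-\beta s}r(t+s,X_s,\alpha_s)\,\rd s+e^{-\beta(T-t)}g(X_{T-t})\Big].
\end{gather*}
Terminal terms are omitted when $T=\infty$. We write $\sigma_i$ for the columns of $\sigma$, and $\Sigma=\sigma\sigma^\top$. Functions of $t\in[0,T]$ are extended to $t\in\R$ by their values at the nearest endpoint.

Fix $h\in(0,1/2]$. A control is \emph{held} if it is constant on each interval $[kh,(k+1)h)$. Define
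\[
V=\sup_{\alpha}J^\alpha,\qquad V_h=\sup_{\alpha\ \mathrm{held}}J^\alpha .
\]
For bounded continuous coefficients that are Lipschitz in $x$, discrete-time dynamic programming \cite{BS,K99} gives, with $\vartheta=h\wedge(T-t)$,
\begin{equation}\label{eq:dpp}
V_h(t,x)=\sup_{a\in\A}\E\Big[\int_0^\vartheta e^{-\beta s}r(t+s,X_s^{t,x,a},a)\,\rd s+e^{-\beta\vartheta}V_h(t+\vartheta,X^{t,x,a}_\vartheta)\Big].
\end{equation}
In particular, $V_h$ is also the supremum over feedback policies that see the state only at grid times.

\paragraph{Overview.} Section~\ref{sec:main} states the error bound and the verification theorem. Section~\ref{sec:rl} gives the consequences for policy optimization. Complete proofs are in the appendix.

\section{The discretization error}\label{sec:main}

Fix $\gamma\in(0,1]$ and put $p=(1+\gamma)/2$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $\nabla$ for the derivative in the state.

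\begin{assumption}[Coefficients]\label{as:1}
The maps $b,\sigma,r,g$ are continuous, and differentiable in $x$. There is $L\ge1$ such that each $\varphi\in\{b,\sigma,r,g\}$ satisfies $|\varphi|+|\nabla\varphi|\le L$ and
\[
|\nabla\varphi(t,x,a)-\nabla\varphi(t,x',a)|\le L|x-x'|^\gamma,\qquad
|\varphi(t,x,a)-\varphi(t',x,a)|\le L|t-t'|^p .
\]
If $T=\infty$, then $\beta\ge\beta_0$, where $\beta_0=\beta_0(d,q,L)>0$ is fixed in Lemma~\ref{lem:reg}.
\end{assumption}

The next condition is optional. It is used only to remove the logarithm.

\begin{assumption}[Weak nondegeneracy]\label{as:2}
There is $\underline\sigma>0$ such that $\sup_{a}|\sigma(t,x,a)^\top y|\ge\underline\sigma|y|$ for all $t,x,y$.
\end{assumption}

Set
\[
e_h=\begin{cases}h^p&\text{if Assumption \ref{as:2} is imposed},\\ h^p|\log h|^{1+p}&\text{otherwise}.\end{cases}
\]
Constants $C$ depend only on $d,q,\gamma,L,\beta$, on an upper bound for $T$ when $T<\infty$, and on $\underline\sigma$ when Assumption~\ref{as:2} is imposed. They do not depend on $h$ or $\A$.

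\subsection{Error bound and optimality}

\begin{theorem}[Loss of held controls]\label{thm:main}
Under Assumption~\ref{as:1}, for all $(t,x)$ and all $h\in(0,1/2]$,
\[
0\le V(t,x)-V_h(t,x)\le Ce_h .
\]
In particular, for $\gamma=1$ the loss is at most $Ch\log^2(1/h)$, and at most $Ch$ under Assumption~\ref{as:2}.
\end{theorem}

\begin{proposition}[Optimality of the exponent]\label{prop:lower}
Let $T\ge1$, $d=q=1$, $b=g=0$, $\sigma=1$, $\A=[0,2\pi]$ and $r(x,a)=-|\sin\frac{x-a}2|^{1+\gamma}$. There is $c_1>0$ such that $V(0,x)-V_h(0,x)\ge c_1h^p$ for all $x$ and all $h\le1/2$.
\end{proposition}

For $\gamma=1$ this example is real analytic. Hence no further smoothness gives an order above one.

\begin{remark}[The MDP surrogate]
Taylor's formula and the bounds $|\E X_s-x|\le Ls$ and $\E|X_s-x|^2\le Cs$ for $s\le1$ give
\begin{equation}\label{eq:quad}
\Big|\E\int_0^he^{-\beta s}r(t+s,X^{t,x,a}_s,a)\,\rd s-h\,r(t,x,a)\Big|\le Ch^{1+p}.
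\end{equation}
Thus the usual MDP with one-step reward $h\,r$ evaluates every held control to within $Ch^p$. By Theorem~\ref{thm:main}, a policy that is optimal for this MDP loses at most $Ce_h$ in the continuous-time problem. By Proposition~\ref{prop:lower}, no other surrogate has a better worst-case exponent once its actions are held on the grid.
\end{remark}

\subsection{A discrete-to-continuous verification theorem}

We allow an additional Borel cost $c:\A\to[0,\infty]$, which will later be an entropy. Consider $U:\R\times\R^d\to\R$ and a constant $L_1$ such that the following hold for all $t,t'\in\R$, $x,x'\in\R^d$ and $a\in\A$.
\begin{enumerate}
\item[(U1)] $|U|\le L_1$ and $|U(t,x)-U(t',x')|\le L_1(|x-x'|+|t-t'|^p)$.
\item[(U2)] $U(t,\E Z)\le\E U(t,Z)+L_1\E|Z-\E Z|^{2p}$ for every square-integrable random vector $Z$.
\item[(U3)] $\E U(t,x+\sigma(t,x,a)B_\vartheta)\le U(t,x)+L_1\vartheta^p$ for $\vartheta\in\{h,2h,\dots\}$.
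\item[(U4)] $h\big(r(t,x,a)-c(a)\big)+e^{-\beta h}\E U(t+h,X_h^{t,x,a})\le U(t,x)+L_1h^p\big(h+\mathbf 1_{\{t\notin[0,T-h]\}}\big)$.
\end{enumerate}
Condition (U2) is semiconvexity. Conditions (U3) and (U4) are forms of the discrete Bellman inequality.

\begin{theorem}[Verification]\label{thm:ver}
Suppose that Assumption~\ref{as:1} and {\rm(U1)--(U4)} hold. Then for every control $\alpha$, with $X=X^{0,x,\alpha}$,
\[
\E\Big[\int_0^Te^{-\beta t}\big(r(t,X_t,\alpha_t)-(1+2\beta h)c(\alpha_t)\big)\rd t+e^{-\beta T}U(T,X_T)\Big]\le U(0,x)+Ce_h ,
\]
where $C$ also depends on $L_1$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $G$ be $h$ times the generator. The Bellman inequality controls $e^G-1$, whereas It\^o's formula requires control of $G$. We average against a density $\mu$, write $G=\frac{G}{e^G-1}(e^G-1)$, and move the first factor onto $\mu$. For a suitable $\mu$ that is wider than one step of the noise, the resulting kernel is still positive. The sign of the Bellman inequality is then preserved.

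Averaging a Lipschitz function at scale $\sqrt h$ would normally cost $\sqrt h$. Two devices reduce this cost. We transport the shape of $\mu$ by the linearized flow, which matches the coefficients to first order. We also start with a width close to $h$, and widen $\mu$ to the scale $\sqrt h$ only in directions where some action produces noise. By (U2) and (U3), each widening costs about $h^p$. Each widening also doubles a determinant, so only $O(|\log h|)$ of them are needed per unit of time.
\end{proof}

\section{Consequences for policy optimization}\label{sec:rl}

In this section $T=\infty$ and the coefficients do not depend on time.

\subsection{Entropy regularization}

Let $\sigma=\sigma(x)$ be uncontrolled, though possibly degenerate. Fix $\lambda>0$ and a reference probability $\nu$ on $\A$. For $\pi\in\mathcal P(\A)$, let $b^\pi,r^\pi$ be the $\pi$-averages of $b,r$, and put $c(\pi)=\lambda\KL(\pi\|\nu)$. The exploratory value is
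\[
V^\lambda(x)=\sup_{(\pi_t)}\E\int_0^\infty e^{-\beta t}\big(r^{\pi_t}(X_t)-c(\pi_t)\big)\rd t,\qquad \rd X_t=b^{\pi_t}(X_t)\,\rd t+\sigma(X_t)\,\rd B_t,
\]
where $(\pi_t)$ is progressively measurable. The regularized MDP value is the bounded continuous solution of
\begin{equation}\label{eq:soft}
V_h^\lambda(x)=\max_{\pi\in\mathcal P(\A)}\Big\{h\big(r^\pi(x)-c(\pi)\big)+e^{-\beta h}\int_\A\E V^\lambda_h(X_h^{x,a})\,\pi(\rd a)\Big\}.
\end{equation}
The maximizer is a Gibbs policy, and $V_h^\lambda$ is its regularized MDP return when actions are sampled and held.

\begin{theorem}[Uniformity in the temperature]\label{thm:ent}
Suppose that Assumption~\ref{as:1} holds with $\gamma=1$ and that $\sigma$ is uncontrolled. Then $V_h^\lambda\ge V^\lambda-Ce_h$, with $C$ independent of $\lambda$ and $\nu$.
\end{theorem}

For this direction of the value estimate in \cite{PZZ}, the theorem removes both the factor $\lambda^{-N}$ and the ellipticity assumption.

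\subsection{Parametrized policy gradient}

We again allow controlled volatility. Let $\A$ be finite and let $\rho_0$ be an initial law. For a randomized feedback policy $\pi$, let $V_h^\pi$ be the continuous-time return of its sampled and held actions. Let $Q_h^\pi(x,a)$ be that return when the first action is $a$. Put
\[
J_h[\pi]=\int V_h^\pi\,\rd\rho_0,\qquad J^*=\int V\,\rd\rho_0,\qquad A_h^\pi=\frac{\beta\,(Q_h^\pi-V_h^\pi)}{1-e^{-\beta h}} .
\]
Let $\pi^*$ be a maximizing policy in \eqref{eq:dpp}, and let $\E^*$ denote expectation under its normalized discounted state--action occupancy measure on the grid. As in \cite{HQZZ}, consider updates $\theta^{(n+1)}=\theta^{(n)}+\Delta\tau\,w^{(n)}$, and write $\pi^{(n)}=\pi^{\theta^{(n)}}$.

\begin{corollary}[Convergence against the continuous-time optimum]\label{cor:pg}
Suppose that Assumption~\ref{as:1} holds, $\pi^{(0)}$ is uniform, $\|\nabla^2_\theta\log\pi^\theta\|\le H$ and $|w^{(n)}|\le K$. Suppose also that the combined critic and regression error satisfies
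$\E^*\big[A_h^{\pi^{(n)}}-w^{(n)\top}\nabla_\theta\log\pi^{(n)}\big]\le\ve_1$ for every $n$. Then
\[
\frac1N\sum_{n=0}^{N-1}\big(J^*-J_h[\pi^{(n)}]\big)\le\frac{\log|\A|}{\beta N\Delta\tau}+\frac{HK^2\Delta\tau}{2\beta}+\frac{\ve_1}\beta+Ce_h .
\]
\end{corollary}

The first three terms come from the regret argument of \cite{AKLM}. The new term is the last one, which permits comparison with all continuously adjusted controls.

\section{Conclusion}

Holding actions for a time $h$ costs order $h$, up to a logarithmic factor, for bounded $C^{1,1}$ coefficients and arbitrarily degenerate controlled noise. For rougher $C^{1,\gamma}$ coefficients the exact exponent is $(1+\gamma)/2$. We do not know whether the logarithm can be removed without Assumption~\ref{as:2}, or whether Theorem~\ref{thm:ent} extends to controlled volatility. Unbounded coefficients are not treated here.

\appendix
\section{Appendix}

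Assumption~\ref{as:1} implies, for $\varphi\in\{b,\sigma,r,g\}$ and all $t,t'\in\R$,
\begin{equation}\label{eq:taylor}
|\varphi(t',y,a)-\varphi(t,x,a)-\nabla\varphi(t,x,a)(y-x)|\le L\big(|y-x|^{2p}+|t'-t|^p\big).
\end{equation}
By It\^o's isometry, it also implies
\begin{equation}\label{eq:freeze}
\E|X^{t,x,a}_\vartheta-x-\sigma(t,x,a)B_\vartheta|\le C\vartheta,\qquad 0\le\vartheta\le1 .
\end{equation}
Along a controlled trajectory we use the linearized matrix equation
\begin{equation}\label{eq:lin}
\rd D_s=\nabla b\,D_s\,\rd s+\sum_{i=1}^q\nabla\sigma_i\,D_s\,\rd B^i_s ,
\end{equation}
whose coefficients are evaluated at the current time, state and action.

\subsection{Regularity estimates}

\begin{lemma}[Properties of the discrete value]\label{lem:reg}
Under Assumption~\ref{as:1}, $U=V_h$ satisfies {\rm(U1)--(U4)} with $c=0$ and $L_1\le C$.
\end{lemma}

\begin{proof}
\emph{Step 1: (U1) and (U2).} Fix a control. Let $X,X'$ start from $(t,x),(t,x')$, and let $D$ solve \eqref{eq:lin} along $X$ with $D_0=I$. By \eqref{eq:taylor}, $X'-X-D(x'-x)$ solves the linearized equation from zero, with forcing terms bounded by $L|X'-X|^{2p}$. It\^o's formula and Gronwall's inequality give $\kappa_0=\kappa_0(d,q,L)\ge0$ such that
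\begin{align*}
\|X'_s-X_s\|_{L^4}&\le e^{\kappa_0s}|x'-x|,\\
\|X'_s-X_s-D_s(x'-x)\|_{L^2}&\le Ce^{\kappa_0s}|x'-x|^{2p},\\
\|X_s^{t',x,\alpha}-X_s\|_{L^2}&\le Ce^{\kappa_0s}|t'-t|^p .
\end{align*}
Take $\beta_0=2\kappa_0+1$. Applying \eqref{eq:taylor} to $r$ and $g$, we find that $J^\alpha$ is bounded and Lipschitz in $x$, uniformly in $\alpha$, and that for some vector $P=P(\alpha,t,x)$,
\begin{equation}\label{eq:Jreg}
|J^\alpha(t,x')-J^\alpha(t,x)-P\cdot(x'-x)|\le C|x'-x|^{2p}.
\end{equation}
For $|s-s'|\le1$, \eqref{eq:taylor} also gives $|\E g(X_s)-\E g(X_{s'})|\le C|s-s'|^p$. Together with the third estimate above, this shows that $J^\alpha$ is uniformly $p$-H\"older in $t$. Thus each $J^\alpha$ satisfies (U1) and (U2). Both properties pass to suprema.

\emph{Step 2: (U3).} By the extension convention and boundedness, we may assume $t\in[0,T]$ and $\vartheta\le1$. Put $\sigma=\sigma(t,x,a)$ and $\vartheta'=\vartheta\wedge(T-t)$. Iterating \eqref{eq:dpp} with the fixed action $a$ and using \eqref{eq:freeze} gives
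\[
\E V_h(t+\vartheta',x+\sigma B_{\vartheta'})\le V_h(t,x)+C\vartheta .
\]
If $\vartheta'<\vartheta$, then $V_h(t+\vartheta',\cdot)=g$, and replacing $B_{\vartheta'}$ by $B_\vartheta$ costs at most $C\vartheta^p$ by \eqref{eq:taylor}. Replacing the time $t+\vartheta'$ by $t$ costs at most $C\vartheta^p$ by (U1).

\emph{Step 3: (U4).} For $t\in[0,T-h]$, use \eqref{eq:dpp} and \eqref{eq:quad}. For other $t$, use (U1), \eqref{eq:freeze} and (U3) with $\vartheta=h$.
\end{proof}

\begin{lemma}[Second differences along the noise]\label{lem:second}
Let $U$ satisfy {\rm(U1)--(U3)}, and put $\D(t,x;y)=U(t,x+y)+U(t,x-y)-2U(t,x)$. Then
\[
\D(t,x;\sigma(t,x,a)\zeta)\le C(|\zeta|^2+h)^p,\qquad a\in\A,\ \zeta\in\R^q .
\]
Under Assumption~\ref{as:2}, $\D(t,x;y)\le C(|y|^2+h)^p$ for all $y\in\R^d$.
\end{lemma}

\begin{proof}
By (U2), the function $\Phi(z)=\D(t,x;\sigma(t,x,a)z)+C|z|^{2p}$ is nonnegative for a suitable $C$. Let $\vartheta$ be the least positive multiple of $h$ with $\vartheta\ge|\zeta|^2$. By (U3), $\E\Phi(B_\vartheta)\le C\vartheta^p$.

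Let $Z$ be uniform on the ball of center $\zeta$ and radius $\sqrt\vartheta$. Its density is at most $C$ times that of $B_\vartheta$. Applying (U2) to $x\pm\sigma(t,x,a)Z$, we obtain
\[
\D(t,x;\sigma(t,x,a)\zeta)\le\E\Phi(Z)+C\vartheta^p\le C\,\E\Phi(B_\vartheta)+C\vartheta^p\le C\vartheta^p .
\]
Since $\vartheta\le|\zeta|^2+h$, the first claim follows.

Under Assumption~\ref{as:2}, the convex hull of $\{\sigma(t,x,a)\zeta:a\in\A,\ |\zeta|\le1\}$ has support function at least $\underline\sigma|\cdot|$. It therefore contains the open ball of radius $\underline\sigma$. Hence $y$ is a finite convex combination $\sum_i\omega_i\sigma(t,x,a_i)\zeta_i$ with $|\zeta_i|\le2|y|/\underline\sigma$. By (U2),
$\D(t,x;y)\le\sum_i\omega_i\D(t,x;\sigma(t,x,a_i)\zeta_i)+C|y|^{2p}$, and the first claim applies to each term.
\end{proof}

\subsection{A positive kernel}

Here $\|\nabla^jf\|$ is the norm of the $j$th derivative as a multilinear form, and $\ip f\psi=\int f\psi$.

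\begin{lemma}[The averaging density]\label{lem:density}
There is $C_0=C_0(d,q)\ge1$ with the following property. For every integer $m\ge1$ there is a smooth, positive, radial probability density $\bar\mu$ on $\R^{1+d+q}$ such that $\int|z|^8\bar\mu\le C_0$ and
\begin{equation}\label{eq:mu}
\|\nabla^j\bar\mu(z)\|\le C_0^j(1+|z|/m)^{-j}\bar\mu(z),\qquad 0\le j\le m .
\end{equation}
Its marginal $\mu$ on the first $1+d$ coordinates satisfies the same bounds.
\end{lemma}

\begin{proof}
Take a nonzero, nonnegative, smooth radial function supported in the ball of radius $1/2$. Square its inverse Fourier transform and normalize the value at the origin. This gives a radial Schwartz function $\phi$ with $0\le\phi\le\phi(0)=1$ and Fourier support in the unit ball. Put $N=d+q+11$. Integration by parts in the inversion formula gives
\begin{equation}\label{eq:phi}
\|\nabla^j\phi(y)\|\le C^{j+1}(1+|y|)^{-N},\qquad j\ge0 .
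\end{equation}

Let $\phi_m(y)=\phi(y)\phi(y/m)^m$ and $j\le m$. Expand $\nabla^j\phi_m$ by assigning each derivative to one of the $m+1$ factors. The chain-rule weights of the terms sum to $(1+m\cdot m^{-1})^j=2^j$. In each term, select exactly $j$ of the last $m$ factors, including all differentiated ones. Apply \eqref{eq:phi} to these and to the first factor, and bound the others by one. This yields
\[
\|\nabla^j\phi_m(y)\|\le C^{j+1}(1+|y|/m)^{-j}(1+|y|)^{-N},
\]
with $C$ independent of $m$. Since $\phi(y)\ge1-C|y|^2$, we also have $\phi_m\ge1/2$ on a ball about the origin whose radius does not depend on $m$.

Define $f(z)=\int_1^\infty\phi_m(z/R)R^{-N}\rd R$. The last observation gives $f(z)\ge C^{-1}(1+|z|)^{1-N}$. For $0\le j\le m$,
\[
\|\nabla^jf(z)\|\le C^{j+1}\int_1^\infty(R+|z|/m)^{-j}(R+|z|)^{-N}\rd R\le C^{j+1}(1+|z|/m)^{-j}(1+|z|)^{1-N}.
\]
Thus $\bar\mu=f/\int f$ has the stated properties. Integrating \eqref{eq:mu} over the last $q$ coordinates gives the bounds for $\mu$.
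\end{proof}

For affine vector fields $v_0,\dots,v_q$ on $\R^{1+d}$ and $\kappa\ge0$, consider
\begin{equation}\label{eq:G}
G=v_0\cdot\nabla+\frac12\sum_{i=1}^q v_iv_i^\top:\nabla^2-\kappa .
\end{equation}
Let $e^{sG}$ be the semigroup of the corresponding killed diffusion, and let $G^*$ be the formal adjoint. Write $\mathsf B_j(\cdot)$ for the Bernoulli polynomials and $\mathsf B_j=\mathsf B_j(0)$. We use the classical bound $|\mathsf B_j(s)|\le j!$ on $[0,1]$.

\begin{lemma}[From one step to the generator]\label{lem:kernel}
There is $\delta=\delta(d,q)\in(0,1)$ with the following property. Let $n\ge1$ and $m=2n+2$, and let $\mu$ be given by Lemma~\ref{lem:density}. Suppose that
\begin{equation}\label{eq:small}
\kappa\le\delta,\qquad |v_i(0)|\le\delta,\qquad\|\nabla v_i\|\le\delta/m\qquad(0\le i\le q).
\end{equation}
Then $|(G^*)^j\mu|\le4^{-j}\mu$ for $0\le j\le n+1$. The function $\mu^\sharp=\sum_{j=0}^n\frac{\mathsf B_j}{j!}(G^*)^j\mu$ satisfies $\frac23\mu\le\mu^\sharp\le\frac43\mu$. For bounded uniformly continuous $\psi$ and affine $\chi$,
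\begin{align}
\big|\ip{G^*\mu}\psi-\ip{\mu^\sharp}{e^G\psi-\psi}\big|&\le4^{-n}\|\psi\|_\infty,\label{eq:EM}\\
\big|\ip{\mu^\sharp-\mu}\chi\big|&\le2\ip\mu{|G\chi|}.\label{eq:aff}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: powers of $G^*$.} For $0\le l\le m$ set
\[
[f]_l=\max_{0\le j\le l}\ \sup_\xi\ \frac{(1+|\xi|/m)^j\,\|\nabla^jf(\xi)\|}{C_0^j\,\mu(\xi)},
\]
so that $[\mu]_m\le1$. An affine field $v$ as in \eqref{eq:small} satisfies $|v(\xi)|\le\delta(1+|\xi|/m)$ and
\[
\|\nabla^j(v\cdot\nabla f)\|\le|v|\,\|\nabla^{j+1}f\|+j\,\|\nabla v\|\,\|\nabla^jf\| .
\]
Since $j\le m$ and $\dv v$ is constant, this gives $[\dv(vf)]_{l-1}\le(C_0+d+2)\delta\,[f]_l$.

Now $v_iv_i^\top:\nabla^2=(v_i\cdot\nabla)^2-((\nabla v_i)v_i)\cdot\nabla$, and $(\nabla v_i)v_i$ is again an affine field as in \eqref{eq:small}. Therefore $[G^*f]_{l-2}\le C(d,q)\,\delta\,[f]_l$. Choose $\delta$ so that this factor is at most $1/4$. Induction gives $[(G^*)^j\mu]_{m-2j}\le4^{-j}$ for $j\le n+1$. In particular, $|\mu^\sharp-\mu|\le\mu/3$.

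\emph{Step 2: the two estimates.} For $j\le n$, the function $f=(G^*)^j\mu$ and its first two derivatives are bounded by multiples of $\mu$, which has eight moments. Integration by parts therefore gives $\ip f{G\psi}=\ip{G^*f}\psi$ when $\psi$ is affine or belongs to $C_b^2$. Summing $|\ip{(G^*)^j\mu}\chi|\le4^{1-j}\ip\mu{|G\chi|}$ over $1\le j\le n$ proves \eqref{eq:aff}.

Let $\psi\in C_b^\infty$. The stochastic flow of $G$ is affine, so $e^{sG}\psi$ belongs to $C_b^\infty$ and solves the backward Kolmogorov equation. Hence $F(s)=\ip\mu{e^{sG}\psi}$ satisfies $F^{(j)}(s)=\ip{(G^*)^j\mu}{e^{sG}\psi}$ for $j\le n+1$. The Euler--Maclaurin formula reads
\[
F'(0)=\sum_{j=0}^n\frac{\mathsf B_j}{j!}\big(F^{(j)}(1)-F^{(j)}(0)\big)-\int_0^1\frac{\mathsf B_n(1-s)}{n!}F^{(n+1)}(s)\,\rd s .
\]
The sum equals $\ip{\mu^\sharp}{e^G\psi-\psi}$, and $|F^{(n+1)}|\le4^{-n-1}\|\psi\|_\infty$. This proves \eqref{eq:EM} for smooth $\psi$. Uniform approximation gives the general case.
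\end{proof}

\subsection{Proof of the main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ver}}]
We may assume that $h$ is smaller than a constant $h_0$ with the same dependence as $C$, since otherwise the claim follows from boundedness and $c\ge0$. We may also assume $\E\int_0^Te^{-\beta t}c(\alpha_t)\rd t<\infty$. Put
\[
n=\lceil\log_2(1/h)\rceil,\qquad m=2n+2,\qquad M=2/\delta .
\]
Let $(\xi_0,\xi',\zeta)\in\R\times\R^d\times\R^q$ have density $\bar\mu$, and write $\xi=(\xi_0,\xi')$. Integration in these variables is denoted by $\bar\E$. In Step 4 we choose deterministic widths $\ell$ and $\eta$ with
\begin{equation}\label{eq:widths}
\sqrt h\le\ell\le1,\qquad 2Lm\sqrt h\,\ell\le\delta\eta .
\end{equation}
Call a $d\times d$ matrix $\Gamma$ \emph{admissible at $(t,x)$} if
\[
\|\Gamma\|\le\ell,\qquad\|\Gamma^{-1}\|\le1/\eta,\qquad\Lambda(t,x,\Gamma):=\sup_a\sqrt h\,\|\Gamma^{-1}\sigma(t,x,a)\|\le\delta .
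\]
Put $\ve=\ell^{2p}$, so that $\ve\ge\max(h^p,\ell^2)$, and define
\[
u(t,x)=\min_{y}\big\{U(t,y)+|x-y|^2/\ve\big\},\qquad W(t,x,\Gamma)=\bar\E\,u(t+Mh\xi_0,\,x+\Gamma\xi').
\]
The function $u$ inherits (U1). Each minimizer satisfies $|x-y|\le L_1\ve$, and $U-C\ve\le u\le U$. Since $\bar\E\xi'=0$, conditions (U1) and (U2) give
\begin{equation}\label{eq:end}
W(t,x,\Gamma)\ge U(t,x)-C\ve\qquad\text{whenever }\|\Gamma\|\le\ell .
\end{equation}

\medskip
\emph{Step 1: a differential inequality.} Fix $(t,x,a)$ with $c(a)<\infty$, and let $\Gamma$ be admissible at $(t,x)$. For $\varphi\in\{b,\sigma,r\}$ put $\bar\varphi(y)=\varphi(t,x,a)+\nabla\varphi(t,x,a)(y-x)$. Let $G$ be the operator \eqref{eq:G} with $\kappa=\beta h$ and
\[
v_0(\xi)=\big(1/M,\ h\,\Gamma^{-1}\bar b(x+\Gamma\xi')\big),\qquad v_i(\xi)=\big(0,\ \sqrt h\,\Gamma^{-1}\bar\sigma_i(x+\Gamma\xi')\big).
\]
Admissibility and \eqref{eq:widths} give $|v_0(0)|\le\delta/2+hL/\eta\le\delta$ and $|v_i(0)|\le\delta$ for $i\ge1$. They also give $\|\nabla v_i\|\le\sqrt h\,L\ell/\eta\le\delta/m$ for all $i$. Thus \eqref{eq:small} holds for small $h$.

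Put $\psi(\xi)=u(t+Mh\xi_0,x+\Gamma\xi')$. We claim that
\begin{equation}\label{eq:local}
h^{-1}\ip{G^*\mu}\psi+r(t,x,a)-(1+2\beta h)c(a)\le C\ve+C\varpi(t),
\end{equation}
where $\varpi(t)=h^{p-1}\bar\E\,\mathbf 1_{\{t+Mh\xi_0\notin[0,T-h]\}}$. Note that
\begin{equation}\label{eq:bdry}
\int_0^T\varpi(t)\,\rd t\le h^{p-1}\big(h+Mh\,\bar\E|\xi_0|\big)\le Ch^p .
\end{equation}

To prove \eqref{eq:local}, fix $\xi$ and write $(t',x')=(t+Mh\xi_0,x+\Gamma\xi')$. Let
\[
\rd Y_s=\bar b(Y_s)\,\rd s+\bar\sigma(Y_s)\,\rd B_s,\qquad Y_0=x' .
\]
By scaling, $e^G\psi(\xi)=e^{-\beta h}\E u(t'+h,Y_h)$. Let $y$ be a minimizer for $u(t',x')$, and let $\tilde X=X^{t',y,a}$ be driven by the same Brownian motion.

For $s\le h$ we have $\|Y_s-x\|_{L^4}\le C\ell(1+|\xi|)$ and $|t'+s-t|\le Ch(1+|\xi|)$. By \eqref{eq:taylor},
\[
\E|\bar\varphi(Y_s)-\varphi(t'+s,Y_s,a)|^2\le C\ve^2(1+|\xi|)^4,\qquad\varphi\in\{b,\sigma\}.
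\]
It\^o's formula, Gronwall's inequality and $|x'-y|\le L_1\ve$ then give
\[
\E|Y_h-\tilde X_h|^2\le|x'-y|^2+Ch\ve^2(1+|\xi|)^4 .
\]
Use $\tilde X_h$ as a competitor in the minimum defining $u(t'+h,Y_h)$, and then apply (U4):
\begin{align*}
e^G\psi(\xi)-\psi(\xi)&\le e^{-\beta h}\E U(t'+h,\tilde X_h)-U(t',y)+\ve^{-1}\big(\E|Y_h-\tilde X_h|^2-|x'-y|^2\big)\\
&\le-h\,r(t',y,a)+h\,c(a)+Ch\ve(1+|\xi|)^4+Ch^p\mathbf 1_{\{t'\notin[0,T-h]\}} .
\end{align*}
By \eqref{eq:taylor} and $|x'-y|\le L_1\ve$, we may replace $r(t',y,a)$ here by the affine function $\chi(\xi)=\bar r(x+\Gamma\xi')$, after increasing $C$.

We integrate this inequality against $\mu^\sharp$, using $0\le\mu^\sharp\le\frac43\mu$. We have $\ip\mu\chi=r(t,x,a)$, $G1=-\beta h$, and
\[
|G\chi|=\big|h\,\nabla r(t,x,a)\cdot\bar b(x+\Gamma\xi')-\beta h\chi\big|\le Ch(1+|\xi|).
\]
Hence \eqref{eq:aff} gives $\ip{\mu^\sharp}\chi\ge r(t,x,a)-Ch$ and $\ip{\mu^\sharp}1\le1+2\beta h$. Since $4^{-n}\le h^2$, \eqref{eq:EM} now yields \eqref{eq:local}.

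\medskip
\emph{Step 2: transport along the trajectory.} Write $f_t=r(t,X_t,\alpha_t)-(1+2\beta h)c(\alpha_t)$. Let $\varsigma\le\varsigma'\le T$ be bounded stopping times. Suppose that an adapted process $\Gamma_t$ solves \eqref{eq:lin} on $[\varsigma,\varsigma']$ and is admissible at $(t,X_t)$ for $t\in[\varsigma,\varsigma')$. Let $G_t$, $\psi_t$, $\bar b_t$, $\bar\sigma_t$ be the objects of Step 1 for $(t,X_t,\alpha_t,\Gamma_t)$.

For fixed $\xi$, the process $X_t+\Gamma_t\xi'$ has drift $\bar b_t(X_t+\Gamma_t\xi')$ and diffusion coefficient $\bar\sigma_t(X_t+\Gamma_t\xi')$. If $u\in C_b^\infty$, It\^o's formula, integration against $\mu$ and integration by parts give
\[
\E\Big[e^{-\beta t}W(t,X_t,\Gamma_t)\Big]_{t=\varsigma}^{t=\varsigma'}=\E\int_\varsigma^{\varsigma'}e^{-\beta t}h^{-1}\ip{G_t^*\mu}{\psi_t}\,\rd t .
\]
Since $|G_t^*\mu|\le\mu$, both sides are continuous in $u$ for the supremum norm. The identity therefore holds for our bounded uniformly continuous $u$. By \eqref{eq:local},
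\begin{equation}\label{eq:ito}
\E\Big[e^{-\beta t}W(t,X_t,\Gamma_t)\Big]_{t=\varsigma}^{t=\varsigma'}+\E\int_\varsigma^{\varsigma'}e^{-\beta t}f_t\,\rd t\le C\,\E\int_\varsigma^{\varsigma'}e^{-\beta t}\big(\ve+\varpi(t)\big)\rd t .
\end{equation}

\medskip
\emph{Step 3: the cost of widening.} Let $\|\Gamma\|\le\ell$, $a\in\A$ and $\sigma=\sigma(t,x,a)$. Define
\begin{equation}\label{eq:widen}
\Gamma^+=\big(\Gamma\Gamma^\top+M^2h\,\sigma\sigma^\top\big)^{1/2}.
\end{equation}
The $d\times(d+q)$ matrices $[\Gamma^+,\,0]$ and $[\Gamma,\,M\sqrt h\,\sigma]$ have the same Gram matrix of rows. They therefore differ by an orthogonal matrix on the right. As $\bar\mu$ is radial, $(\xi_0,\Gamma^+\xi')$ has the same law as $(\xi_0,\Gamma\xi'\pm M\sqrt h\,\sigma\zeta)$, for either sign. With $(t',x')=(t+Mh\xi_0,x+\Gamma\xi')$ and $|u-U|\le C\ve$, we get
\[
W(t,x,\Gamma^+)-W(t,x,\Gamma)\le C\ve+\tfrac12\bar\E\,\D\big(t',x';M\sqrt h\,\sigma\zeta\big).
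\]
By (U1), replacing $\sigma$ by $\sigma(t',x',a)$ changes the last term by at most $C\sqrt h(\ell+h^p)\le C\ve$. Lemma~\ref{lem:second} then bounds that term by $Ch^p$. Thus
\begin{equation}\label{eq:jump}
W(t,x,\Gamma^+)\le W(t,x,\Gamma)+C\ve .
\end{equation}

\medskip
\emph{Step 4: one epoch.} Let $\tau\le T$ be a bounded stopping time. Let $D$ solve \eqref{eq:lin} with $D_\tau=I$, and set
\[
\tau'=\inf\{t\ge\tau:\|D_t-I\|\ge1/2\}\wedge(\tau+1)\wedge T .
\]
On $[\tau,\tau']$ we have $\|D_t\|\le2$ and $\|D_t^{-1}\|\le2$. We claim that
\begin{equation}\label{eq:epoch}
\E\Big[e^{-\beta t}U(t,X_t)\Big]_{t=\tau}^{t=\tau'}+\E\int_\tau^{\tau'}e^{-\beta t}f_t\,\rd t\le Ce_h\,\E\big[e^{-\beta\tau}\mathbf 1_{\{\tau<T\}}\big]+C\,\E\int_\tau^{\tau'}\varpi(t)\,\rd t .
\end{equation}
The event $\{\tau=T\}$ contributes nothing, so we work on $\{\tau<T\}$.

\emph{Under Assumption~\ref{as:2}}, take $\Gamma_t=ML\sqrt h\,D_t$, $\ell=2ML\sqrt h$ and $\eta=\ell/4$. Then \eqref{eq:widths} holds for small $h$, $\Gamma_t$ is admissible throughout, and $\ve\le Ch^p$. The symmetry of $\xi'$, (U1) and the second part of Lemma~\ref{lem:second} give $W(\tau,X_\tau,\Gamma_\tau)\le U(\tau,X_\tau)+Ch^p$. Together with \eqref{eq:ito} and \eqref{eq:end}, this proves \eqref{eq:epoch}.

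\emph{In the general case}, let $\eta\in[h,\sqrt h]$ be fixed below. Start from $\Gamma_\tau=2\eta I$ and let $\Gamma$ follow \eqref{eq:lin}. At the first time $t<\tau'$ with $\Lambda(t,X_t,\Gamma_t)\ge\delta$, select the first action $a$ in a fixed dense sequence such that
\[
\sqrt h\,\|\Gamma_t^{-1}\sigma(t,X_t,a)\|>\delta/2 .
\]
Replace $\Gamma_t$ by $\Gamma_t^+$ from \eqref{eq:widen}, and continue by the same rule. Several replacements may occur at one time. The replacement times are stopping times, because $\Lambda$ is continuous on invertible matrices.

To count the replacements, consider $S_t=D_t^{-1}\Gamma_t\Gamma_t^\top D_t^{-\top}$. It starts at $4\eta^2I$. It is constant between replacements, because $\Gamma$ and $D$ solve the same linear equation. Each replacement adds to it a positive semidefinite matrix of norm at most $4M^2L^2h$, and multiplies its determinant by
\[
\det\big(I+M^2h\,\Gamma^{-1}\sigma\sigma^\top\Gamma^{-\top}\big)\ge1+M^2\delta^2/4=2 .
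\]
After $i$ replacements we therefore have
\[
2^i\le\big(1+M^2L^2\,ih/\eta^2\big)^d\le\big(1+M^2L^2\,i/h\big)^d .
\]
Taking logarithms gives $i\le C_1m$, where $C_1$ depends only on $d$, $M$ and $L$. Since $\Gamma_t\Gamma_t^\top=D_tS_tD_t^\top$, it follows that throughout the epoch
\[
\eta^2I\preceq\Gamma_t\Gamma_t^\top\preceq\ell^2I,\qquad\ell^2:=16(1+M^2L^2C_1)\,mh .
\]
Now choose $\eta=2Lm\sqrt h\,\ell/\delta$, which has order $m^{3/2}h$. For small $h$ it lies in $[h,\sqrt h]$ and \eqref{eq:widths} holds. Hence $\Gamma_t$ is admissible between replacements.

Before any replacement, (U1) gives $W(\tau,X_\tau,2\eta I)\le U(\tau,X_\tau)+C(\eta+h^p)$. Apply \eqref{eq:ito} between replacements, \eqref{eq:jump} at each of the at most $C_1m$ replacements, and \eqref{eq:end} at time $\tau'$. This gives \eqref{eq:epoch}, because
\[
\eta+m\ve\le C\big(m^{3/2}h+m^{1+p}h^p\big)\le Ch^p|\log h|^{1+p}.
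\]

\medskip
\emph{Step 5: summation over epochs.} Let $\tau_0=0$ and $\tau_{k+1}=(\tau_k)'$. By Doob's inequality there is $s_0=s_0(d,q,L)\in(0,1)$ such that $\tau'\ge(\tau+s_0)\wedge T$ with probability at least $1/2$, conditionally on $\mathcal F_\tau$. Put
\[
F(t)=\int_t^Te^{-\beta s}\rd s+e^{-\beta T}\mathbf 1_{\{t<T\}} .
\]
This function is nonnegative and nonincreasing, and
\[
\E\big[F(\tau)-F(\tau')\,\big|\,\mathcal F_\tau\big]\ge\tfrac12s_0e^{-\beta}\,e^{-\beta\tau}\mathbf 1_{\{\tau<T\}} .
\]
Telescoping gives $\sum_k\E[e^{-\beta\tau_k}\mathbf 1_{\{\tau_k<T\}}]\le CF(0)\le C$. In particular, $\tau_k\to T$ almost surely. Sum \eqref{eq:epoch} over $k$, use \eqref{eq:bdry}, and pass to the limit by dominated convergence. The theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Held controls are controls, so $V_h\le V$. After a shift of time we may take $t=0$. By Lemma~\ref{lem:reg}, Theorem~\ref{thm:ver} applies with $U=V_h$ and $c=0$. Since $V_h(T,\cdot)=g$, it gives $J^\alpha(0,x)\le V_h(0,x)+Ce_h$ for every control $\alpha$.
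\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
The control $\alpha_t=X_t\bmod2\pi$ gives $V=0$. For $0<s\le1$, the density of $B_s\bmod2\pi$ is at most $Cs^{-1/2}$. Hence there is $c_2>0$ such that, for every $y$, the distance from $y+B_s$ to $2\pi\mathbb Z$ exceeds $c_2\sqrt s$ with probability at least $1/2$.

For a held control, conditioning at time $kh$ therefore gives $\E\,r(X_{kh+s},\alpha_{kh})\le-c_3s^p$ for $0<s<h$, with $c_3>0$. Integrate over the $\lfloor1/h\rfloor$ grid intervals contained in $[0,1]$, and use $r\le0$ elsewhere. This gives $V_h(0,x)\le-c_1h^p$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ent}}]
The coefficients $b^\pi,\sigma,r^\pi$ satisfy Assumption~\ref{as:1} on the Polish action space $\mathcal P(\A)$. We check (U1)--(U4) for $U=V_h^\lambda$, with $p=1$ and $L_1$ independent of $\lambda$ and $\nu$.

\emph{Step 1: (U1)--(U3).} Since $c\ge0$ and $c(\nu)=0$, we have $|U|\le Lh/(1-e^{-\beta h})\le C$. Fix $x$, and let $(\pi_k,a_k)$ be the distributions and actions produced by the Gibbs policy started at $x$. Feed the same actions to the system $X'$ started at $x'$. Iterating \eqref{eq:soft} gives
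\[
U(x')\ge\E\sum_{k\ge0}e^{-\beta kh}h\big(r(X'_{kh},a_k)-c(\pi_k)\big),
\]
with equality at $x'=x$. The entropy term does not depend on $x'$. By the estimates in Step 1 of Lemma~\ref{lem:reg}, the right-hand side is Lipschitz in $x'$ and satisfies \eqref{eq:Jreg}. This proves (U1) and (U2).

For (U3), iterate \eqref{eq:soft} with $\pi=\nu$ and apply \eqref{eq:freeze}. That estimate holds for every control here, because $\sigma$ is uncontrolled.

\emph{Step 2: (U4).} Fix $\pi$ and draw $a\sim\pi$ independently of $B$. Let $X^a$ and $X^\pi$ start at $x$, with drifts $b(\cdot,a)$ and $b^\pi$. Then $\|X^a_s-X^\pi_s\|_{L^4}\le Ch$ for $s\le h$.

Put $Z_s=\E[X^a_s\mid B]$. The drift of $Z-X^\pi$ is $\E[b(X^a_s,a)-b(X_s^\pi,a)\mid B]$, which is $O(h)$ in $L^2$. By \eqref{eq:taylor}, its diffusion coefficient is $\nabla\sigma(X_s^\pi)(Z_s-X_s^\pi)+O(h^2)$ in $L^2$. Gronwall's inequality gives $\|Z_h-X_h^\pi\|_{L^2}\le Ch^2$, and so $\E|X_h^a-Z_h|^2\le Ch^2$. By (U1), and by (U2) applied conditionally on $B$,
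\[
\E U(X_h^\pi)\le\E U(Z_h)+Ch^2\le\E U(X_h^a)+Ch^2 .
\]
Together with \eqref{eq:soft}, this is (U4).

\emph{Step 3: conclusion.} In the definition of $V^\lambda$ it suffices to consider controls that do at least as well as $\pi_t\equiv\nu$. These satisfy $\E\int_0^\infty e^{-\beta t}c(\pi_t)\rd t\le2L/\beta$. Theorem~\ref{thm:ver} then gives $V^\lambda\le V_h^\lambda+Ce_h+4Lh$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:pg}}]
The performance difference lemma for discounted MDPs \cite{KL} states that $J_h[\pi^*]-J_h[\pi]=\beta^{-1}\E^*[A_h^\pi]$. Put $\mathcal K_n=\E^*\KL(\pi^*(\cdot|x)\|\pi^{(n)}(\cdot|x))$, so that $\mathcal K_n\ge0$ and $\mathcal K_0\le\log|\A|$. Taylor's formula in $\theta$ gives
\begin{align*}
\mathcal K_n-\mathcal K_{n+1}=\E^*\log\frac{\pi^{(n+1)}}{\pi^{(n)}}
&\ge\Delta\tau\,\E^*\big[w^{(n)\top}\nabla_\theta\log\pi^{(n)}\big]-\tfrac12HK^2\Delta\tau^2\\
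&\ge\beta\Delta\tau\big(J_h[\pi^*]-J_h[\pi^{(n)}]\big)-\ve_1\Delta\tau-\tfrac12HK^2\Delta\tau^2 .
\end{align*}
Sum over $n<N$ and divide by $\beta N\Delta\tau$. Finally, $J^*-J_h[\pi^*]=\int(V-V_h)\,\rd\rho_0\le Ce_h$ by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
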